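# Optimal Timekeeping under Resource Limitations: A Self-Sustained Clock Is Exactly Optimal for Rare Cues and Emerges Discontinuously

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some organisms keep time with a self-sustained oscillator, and others do not. Tottori and Kobayashi suggested that this difference reflects a phase transition caused by resource limitations, but their solutions concern linear memories in environments that do not oscillate. We ask which memory their theory selects when the state to be estimated is the time of day. We optimize over all time-independent strategies, with nonlinear memories of any finite dimension. When exact time cues are sufficiently rare and the dimensionless price of memory is bounded away from zero, we solve this problem exactly. The optimum is attained either without memory or by a one-variable self-sustained phase oscillator, which appears with a jump in amplitude. For every cue probability, we also locate the threshold for using memory within explicit constants. Finally, for Gaussian observations in the limit of abundant resources, a phase oscillator is asymptotically optimal among smooth periodic strategies, and the best stable linear memory has a total cost larger by the factor $2^{1/4}$.

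## I. Introduction

The time of day is perfectly predictable, yet organisms invest considerable resources in tracking it. The cyanobacterium *S. elongatus* runs an oscillator that continues in constant conditions, whereas the smaller *P. marinus* does not. Bayesian filtering cannot explain this difference, since one exact observation of a deterministic phase suffices forever. The difficulty arises when the phase must be stored in a noisy memory that costs energy to move.

Tottori and Kobayashi developed an estimation theory with these two limitations [1]. In linear-quadratic-Gaussian models, they found discontinuous transitions between memory-less and memory-based strategies [1,2], and later analyzed the mechanism for linear strategies [3]. They proposed the two cyanobacteria as an example of such a transition [1, Sec. VII], but did not solve a timekeeping problem. Their optimality condition is also only necessary, so it cannot by itself exclude a better nonlinear or larger memory.

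Clock designs have been compared in other settings. Monti, Lubensky, and ten Wolde found that limit cycles resist input noise better than damped oscillators [4]. Pittayakanchit *et al.* found that the ranking can reverse under strong internal noise [5]. Other studies optimize the phase response of a given oscillator [6] or the number of states of a driven cycle [7]. All of these fix a family of architectures in advance. Thermodynamic relations connect dissipation to the regularity of a clock [8–10], but do not identify an optimal estimator of an external phase.

This leaves the following question: **if any memory is allowed, is the best way to know the time a clock?**

We answer it in the framework of Ref. [1]. For rare cues and a price of memory bounded away from zero, no memory of any dimension outperforms the best single phase oscillator (Theorem 1). The oscillator emerges discontinuously (Theorem 2). To our knowledge, this is the first proof that a self-sustained clock is globally optimal among memories of unrestricted architecture. The proof constructs a function on the space of posterior distributions that bounds the cost of all memories at once and is exactly tight.

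Section II formulates the problem. Section III treats intermittent observation, Sec. IV treats Gaussian observation, and Sec. V discusses the results. Appendix A derives the general lower bound, Appendix B makes it tight, and Appendix C proves the Gaussian result.

## II. Timekeeping with Resource Limitations

In this section, we specialize the theory of Ref. [1] to a periodic environment. The state is
$$x_t=e^{i\theta_t},\qquad \theta_t=\theta_0+\Omega t,$$
where $\Omega>0$ and $\theta_0$ is uniform on $\mathbb T=\mathbb R/2\pi\mathbb Z$. We identify $\mathbb C$ with $\mathbb R^2$. At each instant, an observation $y_t$ is drawn afresh from $p(y|x_t)$. The agent has a memory $z_t\in\mathbb R^d$, an estimator $\hat x(y,z)$, and a memory control $v(y,z)$.

As in the Fokker–Planck equation of Ref. [1], the memory is driven by the control averaged over the observation:
$$dz_t=b(\theta_t,z_t)\,dt+\sqrt F\,d\xi_t,\qquad b(\theta,z):=\mathbb E_{p(y|e^{i\theta})}[v(y,z)].\tag{1}$$
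Here $F>0$, $\xi_t$ is a standard Wiener process, and $z_0$ is standard Gaussian and independent of $\theta_0$. The objective is
$$J:=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\big[Q|x_t-\hat x(y_t,z_t)|^2+M|v(y_t,z_t)|^2\big]dt,\tag{2}$$
with $Q,M>0$.

A *strategy* is a pair of Borel functions $(\hat x,v)$ together with a weak solution of Eq. (1) for which $\int_0^T\mathbb E|v|^2dt<\infty$ for all $T$. Neither smoothness nor stationarity is assumed. We write $J_d^*$ for the infimum of $J$ in dimension $d$.

Strategies do not depend explicitly on $t$, like the infinite-horizon solutions of Ref. [1]. This restriction is essential, because access to $t$ would give the agent a perfect clock for free.

## III. Application to Intermittent Observation

In this section, we consider an agent that sees the sun only through gaps in the clouds.

### A. Problem Formulation

Let $0<\alpha<1$. The observation is
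$$y_t=\begin{cases}x_t&\text{with probability }\alpha\quad\text{(cue)},\\0&\text{with probability }1-\alpha\quad\text{(darkness)}.\end{cases}$$
The best memory-less strategy is $\hat x=y$, $v=0$. Its cost and the dimensionless price of memory are
$$J_0:=Q(1-\alpha),\qquad \mu:=\frac{MF\Omega}{J_0\sqrt\alpha}.\tag{3}$$

Integrals over $\mathbb T$ are normalized so that $\int1=1$, and a prime denotes the derivative in the angle. For a smooth positive probability density $q$ on $\mathbb T$, define
$$m(q):=\int e^{i\theta}q,\qquad I(q):=\int\frac{q'^2}{q},\qquad \kappa(q):=\int\frac1q-1,$$
$$A_\alpha(q):=\sqrt{\frac{I(q)\,\kappa(q)}{\kappa(q)+\alpha}}.\tag{4}$$

### B. Phase Oscillator

Every nonuniform $q$ can be realized as the posterior shape of a one-variable clock. Let $kz$ be the internal phase and $\psi:=\theta-kz$ its lag. Put
$$c:=\frac{\alpha}{\kappa+\alpha},\qquad k^2:=\frac{2\Omega}{F}\sqrt{\frac{\alpha\kappa}{I(\kappa+\alpha)}},$$
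and consider the control
$$v(0,z)=\frac{\Omega(1-c)}k,\qquad v(e^{i\theta},z)=v(0,z)+\frac1\alpha\left[\frac{\Omega c}{k}\Big(1-\frac1{q(\psi)}\Big)-\frac{Fk}2\frac{q'(\psi)}{q(\psi)}\right].\tag{5}$$
The estimator is $\hat x=y$ during a cue and $\hat x=m(q)e^{ikz}$ in darkness. This memory is self-sustained: without cues, its phase keeps advancing at the constant mean rate $\Omega(1-c)$.

The lag obeys
$$d\psi=\Big(\frac{\Omega c}{q}+\frac{Fk^2}2\frac{q'}q\Big)dt-k\sqrt F\,d\xi.$$
The density $q$ carries the constant probability flux $\Omega c$, so it is the stationary law of this ergodic diffusion. The bracket in Eq. (5) has mean zero under $q$, and its two terms are uncorrelated. Hence
$$\mathbb E v^2=\frac{\Omega^2}{k^2}\Big[(1-c)^2+\frac{c^2\kappa}\alpha\Big]+\frac{F^2k^2I}{4\alpha}=\frac{F\Omega}{\sqrt\alpha}A_\alpha(q).$$
The cost of the oscillator is therefore
$$J=J_0\big[1-|m(q)|^2+\mu A_\alpha(q)\big].\tag{6}$$
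For $q=1$, we interpret the oscillator as the memory-less strategy, and Eq. (6) remains valid.

### C. Optimal Solution

The oscillator moves its stored phase and resists noise with a single variable. A larger memory could divide these tasks, average several clocks, or record its own uncertainty. Our main result shows that none of this helps when cues are rare.

**Theorem 1.** *For every $\mu_0\in(0,0.4]$ there is $\alpha_0>0$ such that, for $0<\alpha\le\alpha_0$, $\mu\ge\mu_0$, and every $d\ge1$,*
$$J_d^*=J_0\min_q\big[1-|m(q)|^2+\mu A_\alpha(q)\big].\tag{7}$$
*The minimum is over smooth positive densities. It is attained, and the corresponding oscillator (5) is globally optimal.*

Equation (7) is an equality at finite $\alpha$, and $\alpha_0$ does not depend on $d$. For $d>1$, the optimal strategy just described leaves the other $d-1$ variables uncontrolled. Its free-running period is
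$$\frac{2\pi}{\Omega}\Big(1+\frac{\alpha}{\kappa(q)}\Big),$$
which is longer than the period of the environment.

### D. Phase Transition

The order parameter is the amplitude of the estimate in darkness.

**Theorem 2.** *For each $\mu_0\in(0,0.4]$, the constant $\alpha_0$ can be chosen so that the following also holds for $0<\alpha\le\alpha_0$ and every $d$. Let $\mu_c:=\sup_{q\ne1}|m(q)|^2/A_\alpha(q)$. Then $0.42<\mu_c<\infty$, and:*

*(i) $J_d^*=J_0$ for $\mu\ge\mu_c$, whereas for $\mu_0\le\mu<\mu_c$,*
$$J_d^*\le J_0\Big[1-\frac15\Big(1-\frac\mu{\mu_c}\Big)\Big].$$

*(ii) For all $\mu>\mu_c$, and for all but countably many $\mu\in[\mu_0,\mu_c)$, there is a number $r_*$ such that every optimal strategy satisfies*
$$\lim_{T\to\infty}\frac1T\int_0^T\mathbb E\big(|\hat x(0,z_t)|-r_*\big)^2dt=0.$$
*Here $r_*=0$ for $\mu>\mu_c$, and $r_*^2\ge1/5$ for $\mu<\mu_c$.*

Thus the optimal cost has a kink at $\mu_c$, and the amplitude jumps. Apart from the exceptional values of $\mu$, the output of every optimal memory has the constant amplitude characteristic of a limit cycle.

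The origin of the jump is visible in Eq. (7). As $\alpha\to0$, the cost $A_\alpha$ tends to $\sqrt I$. This is linear in the amplitude of a weak clock, while the benefit $|m|^2$ is quadratic.

In this limit, the optimal $\sqrt q$ is a Mathieu ground state. A numerical evaluation of its Fourier series gives $\mu_c\approx0.430$ and $r_*^2\approx0.60$ at the transition, so the estimation error falls by about 60% when the clock appears. These two numerical values are not used in the proofs.

The location of the threshold can be bounded without assuming that cues are rare. Call a memory *relaxational* if $v(0,z)=-\nabla V(z)$, where $V$ is bounded below and has a Lipschitz gradient. This includes memories that receive no control in darkness.

**Proposition 3.** *For every $\alpha\in(0,1)$ and every $d$:*

*(i) $J_d^*<J_0$ if $\mu\le0.42$.*

*(ii) $J_d^*=J_0$ if $\mu\ge\min\{1,\,1/(2\sqrt{1-\alpha})\}$.*

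*(iii) Every relaxational memory has $J\ge J_0$ if $\mu\ge\sqrt\alpha$.*

The critical value of $MF\Omega/Q$ is therefore of order $\sqrt\alpha\,(1-\alpha)$, which vanishes when cues are either very rare or almost constant. For $\sqrt\alpha\le\mu\le0.42$, a clock is beneficial although no relaxational memory is.

## IV. Application to Gaussian Observation

In this section, we return to the observation model of Ref. [1],
$$y_t\sim\mathcal N(x_t,E\,\mathrm{Id}_2),\qquad E>0,$$
and compare two classes of strategies.

- A *periodic* strategy has $\hat x$ and $v$ periodic in each coordinate of $z$. Its control is smooth, and $v$ and its derivatives grow at most polynomially in $y$. This class describes nonlinear memories on a torus of any dimension.
- A *linear* strategy has $v=Az+By$, where all eigenvalues of $A$ have negative real part. Its estimator is arbitrary. This class contains the linear damped oscillators.

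**Theorem 4.** *Fix $E$ and let $\varepsilon:=MF\Omega/Q\to0$. With both infima taken over all dimensions,*
$$\inf_{\rm periodic}J=(2+o(1))\,QE^{1/4}\sqrt\varepsilon,\qquad \inf_{\rm linear}J=2^{1/4}(2+o(1))\,QE^{1/4}\sqrt\varepsilon.$$
*The first asymptotic value is achieved by a phase oscillator with $d=1$, and the second by a damped oscillator with $d=2$.*

The factor has a simple origin. A linear memory pays to respond to both components of the observation. A phase oscillator responds only to the component tangent to its current phase, which is the one that corrects its error.

## V. Discussion

The results give a precise form to the suggestion of Ref. [1]. Under rare cues, a gradual increase of intrinsic noise $F$ or control cost $M$ eventually replaces a clock of finite amplitude by a memory-less strategy. No intermediate architecture improves on these two alternatives in the range of Theorem 1. The discontinuity therefore survives optimization over all nonlinear memories.

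This does not contradict the advantage of damped clocks found in Ref. [5], which compares specified architectures without the cost (2). In our setting, an agent can weaken its internal noise by using a larger ring, but it must then pay to move around that ring.

Several restrictions remain. The constant $\alpha_0$ comes from a compactness argument, is not explicit, and may depend on $\mu_0$. We do not determine the exact optimum for frequent cues, or for $\mu\to0$ at fixed $\alpha$. Theorem 4 covers only the two stated classes. Finally, our cues are equally informative at all phases. Cues concentrated at dawn and dusk would be a natural next case.

## Appendix A: Lower Bound for Arbitrary Memories

The argument uses the splitting of a drift into current and osmotic velocities [11] and the balance of information flow [12]. The certificates below play the role of subsolutions of a Hamilton–Jacobi equation, as in weak KAM theory [13].

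### 1. Certificates

Let $H^k$ be the real Sobolev spaces on $\mathbb T$, and let $\mathcal X:=\{q\in H^{-1}:\langle q,1\rangle=1\}$. We write $\mathbb E_qf:=\langle q,f\rangle$, also when $q$ is not positive. Since $H^1$ is an algebra, variances and covariances of $H^1$ functions are defined for all $q\in\mathcal X$.

The probability measures form a compact subset $\mathcal P\subset\mathcal X$. For $q\in\mathcal P$, we have $\|hq\|_{H^{-1}}\le C(\mathbb E_qh^2)^{1/2}$ with an absolute constant $C$.

Let $\gamma\in(0,1]$, and let $q\mapsto W_q$ be a $C^1$ map from a neighborhood of $\mathcal P$ in $\mathcal X$ into $H^2$. For $\dot q\in H^{-1}$ of zero mass, set
$$\mathcal B_q(\dot q):=\big(\mathbb E_qDW_q[\dot q]\big)^2+\gamma\operatorname{Var}_q\big(DW_q[\dot q]\big).$$
We call $W$ a *$\gamma$-certificate with rate $R\in C[0,1]$* if, for all $q\in\mathcal P$,
$$\mathbb E_qW_q'=R(|m(q)|),\qquad \mathcal B_q(hq)\le\mathbb E_qh^2\quad\text{whenever }h\in L^2(q),\ \mathbb E_qh=0.\tag{A1}$$

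### 2. Cost Inequality

Fix a strategy with $J<\infty$. Let $\mathbb E_\lambda$ denote expectation under the averaged law
$$\int_0^\infty\lambda e^{-\lambda t}\operatorname{Law}(\theta_t,z_t)\,dt,$$
and put $\bar b:=\mathbb E_\lambda[b|z]$ and $m_z:=\mathbb E_\lambda[x|z]$.

**Lemma 5.** *Let $W$ be a $\gamma$-certificate with rate $R$. Let $V$ be bounded below with a Lipschitz gradient. Then, as $\lambda\to0$,*
$$\mathbb E_\lambda\Big[|\bar b+\nabla V|^2+\frac1\gamma|b-\bar b|^2\Big]\ge\frac{F\Omega}{\sqrt\gamma}\,\mathbb E_\lambda R(|m_z|)-o(1).\tag{A2}$$

*Proof.* **Step 1: smoothing.** Since $J<\infty$, we have $\int_0^t\mathbb E|b|^2\le C(1+t)$. It follows that $\mathbb E_\lambda|z|^2=O(\lambda^{-2})$.

Add to $\theta$ an independent angle distributed according to the Poisson kernel with first Fourier coefficient $\tau\in(0,1)$. Add to $z$ an independent Gaussian vector with covariance $\sigma^2\mathrm{Id}$, where $0<\sigma\le1$. Replace $b$ by its conditional expectation given the perturbed variables. Until Step 4, all symbols refer to these smoothed objects, and $\|\cdot\|$ is their $L^2$ norm.

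The joint density $p(\theta,z)$ is smooth and positive, with $\nabla\log p\in L^2(p)$, where $\nabla=\nabla_z$. Write $p=\bar p(z)q_z(\theta)$. Each $q_z$ is a mixture of translates of the Poisson kernel, so $\log q_z$ and its angular derivative are bounded uniformly in $z$. Define
$$h:=\nabla\log q_z,\qquad \nu:=b-\tfrac F2\nabla\log p,\qquad \bar\nu:=\mathbb E[\nu|z],\qquad \tilde\nu:=\nu-\bar\nu.$$
All of these are square integrable, and
$$\mathbb E[h|z]=0,\qquad \bar b=\bar\nu+\tfrac F2\nabla\log\bar p,\qquad b-\bar b=\tilde\nu+\tfrac F2h.$$

Itô's formula gives the averaged Fokker–Planck equation, which is preserved by the smoothing:
$$\mathbb E[\Omega\,\partial_\theta f+\nu\cdot\nabla f]=\lambda(\mathbb Ef-\mathbb E_0f).\tag{A3}$$
Here $\mathbb E_0$ refers to the smoothed initial law. Under this law, $\theta$ is uniform and independent of $z$, and the density is at most 1.

A cutoff in $z$ extends Eq. (A3) to all $C^1$ functions with $f$ and $\partial_\theta f$ bounded and $\nabla f\in L^2(p)$. It also extends to $f=V$, because $V$ grows at most quadratically and $\mathbb E|z|^2<\infty$.

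**Step 2: splitting the cost.** Take $f=\log q_z$. Since $\mathbb E\partial_\theta f=0$ and $\int q\log q\ge0\ge\int\log q$, Eq. (A3) gives $\mathbb E[\tilde\nu\cdot h]\ge0$. Therefore
$$\|b-\bar b\|^2\ge\|\tilde\nu\|^2+\tfrac{F^2}4\|h\|^2.\tag{A4}$$

Next take $f=\log(\bar p+\epsilon)$. Jensen's inequality gives $\mathbb E_0f\le\log(1+\epsilon)$. The Gaussian bound on entropy gives $\mathbb Ef\ge-\frac d2\log(2\pi e\,\mathbb E|z|^2/d)$. Letting $\epsilon\to0$, we obtain
$$\mathbb E[\bar\nu\cdot\nabla\log\bar p]\ge-O(\lambda\log(1/\lambda)).$$
Taking $f=V$ gives $\mathbb E[\bar\nu\cdot\nabla V]\ge-O(\lambda)$. Hence
$$\|\bar b+\nabla V\|^2\ge\|\bar\nu\|^2-o(1),\tag{A5}$$
uniformly in $\sigma$ and $\tau$.

**Step 3: applying the certificate.** Take $f(\theta,z)=W_{q_z}(\theta)$, so that $\partial_{z_i}f=DW_{q_z}[h_iq_z]$. Conditionally on $z$, the Cauchy–Schwarz inequality and Eq. (A1) yield
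$$\big|\mathbb E[\nu_i\partial_{z_i}f\,|z]\big|\le\Big(\bar\nu_i^2+\frac1\gamma\mathbb E[\tilde\nu_i^2|z]\Big)^{1/2}\mathbb E[h_i^2|z]^{1/2}.$$
The function $f$ is bounded by a constant depending only on $W$. Summing over $i$ and using Eq. (A3), we find
$$\begin{aligned}\Omega\,\mathbb ER(|m(q_z)|)&\le\Big(\|\bar\nu\|^2+\frac{\|\tilde\nu\|^2}\gamma\Big)^{1/2}\|h\|+O(\lambda)\\&\le\frac{\sqrt\gamma}F\Big(\|\bar\nu\|^2+\frac{\|\tilde\nu\|^2}\gamma+\frac{F^2\|h\|^2}{4\gamma}\Big)+O(\lambda).\end{aligned}$$
Together with Eqs. (A4) and (A5), this proves Eq. (A2) for the smoothed objects, with an error uniform in $\sigma$ and $\tau$.

**Step 4: removing the smoothing.** Fix $\lambda$, and let $z^\sigma$ be the perturbed memory. For any square-integrable $Y(z)$, we have $\mathbb E[Y(z)|z^\sigma]\to Y(z)$ in $L^2$ as $\sigma\to0$. This is immediate for bounded uniformly continuous $Y$ and follows in general by density.

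Thus the smoothed $\bar b$, $\nabla V$, and $m(q_z)$ converge in $L^2$ to $\bar b$, $\nabla V$, and $\tau m_z$. Smoothing does not increase $\|b\|$, and $\|b-\bar b\|^2=\|b\|^2-\|\bar b\|^2$. Letting $\sigma\to0$ and then $\tau\to1$ proves the lemma. ∎

For intermittent observation, the law of total variance gives
$$\mathbb E_\lambda|v|^2=\mathbb E_\lambda\Big[|\bar b|^2+\frac1\alpha|b-\bar b|^2+\frac{1-\alpha}\alpha|\bar b-v(0,z)|^2\Big].\tag{A6}$$
The estimation error satisfies
$$\mathbb E_\lambda|x-\hat x|^2\ge(1-\alpha)\,\mathbb E_\lambda\big[1-|m_z|^2+|\hat x(0,z)-m_z|^2\big].$$
The upper limit of exponential averages is at most the upper limit of time averages. Consequently, Lemma 5 with $V=0$ shows that any $\alpha$-certificate gives
$$\frac J{J_0}\ge\limsup_{\lambda\to0}\mathbb E_\lambda\big[j_\mu(|m_z|)+|\hat x(0,z)-m_z|^2\big],\qquad j_\mu(r):=1-r^2+\mu R(r).\tag{A7}$$

### 3. Proof of Proposition 3

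(i) The density proportional to $\cos^8(\theta/2)$ has $m=4/5$ and $I=16/7$. Mix it with a small amount of the uniform density. By convexity, this does not increase $I$. Since $A_\alpha\le\sqrt I$ and $(4/5)^2>0.42\sqrt{16/7}$, Eq. (6) gives $J<J_0$.

(ii) Write $m=m(q)$ and $r=|m|$, and consider
$$W_q=L\operatorname{Im}(\bar me^{i\theta}).\tag{A8}$$
Its rate is $Lr^2$. For $\dot m:=\mathbb E_q[he^{i\theta}]$ and $\mathbb E_qh=0$, we have $|\dot m|^2\le(1-r^2)\mathbb E_qh^2$. Therefore
$$\mathcal B_q(hq)\le L^2(1-r^2)\big[r^2+\gamma(1-r^2)\big]\mathbb E_qh^2.$$
This is a $\gamma$-certificate for $L=1$ and for $L=2\sqrt{1-\gamma}$. With $\gamma=\alpha$, Eq. (A7) gives $J\ge J_0$ whenever $\mu L\ge1$.

(iii) For a relaxational memory, Eq. (A6) becomes
$$\mathbb E_\lambda|v|^2=\mathbb E_\lambda\big[|\bar b|^2+|b-\bar b|^2\big]+\frac{1-\alpha}\alpha\mathbb E_\lambda\big[|\bar b+\nabla V|^2+|b-\bar b|^2\big].$$
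Apply Lemma 5 to both terms, using Eq. (A8) with $\gamma=L=1$. This gives
$$\mathbb E_\lambda|v|^2\ge\frac{F\Omega}\alpha\mathbb E_\lambda|m_z|^2-o(1).$$
For $\mu\ge\sqrt\alpha$, the control cost is at least the reduction in estimation error. ∎

## Appendix B: Construction of a Tight Certificate

Fix $L:=1/\mu_0$. Choose a compact interval $K_1\subset(0,1)$ such that
$$Lr\sqrt{1-r^2}\le\tfrac12\qquad\text{for }r\in[0,1]\setminus K_1.\tag{B1}$$
Choose compact intervals $K_2,K_3\subset(0,1)$ with $K_1\subset\operatorname{int}K_2$ and $K_2\subset\operatorname{int}K_3$. We prove the following.

**Lemma 6.** *For all sufficiently small $\alpha>0$, there are smooth positive densities $q_r^\alpha$, $r\in K_3$, with $m(q^\alpha_r)=r$, and an $\alpha$-certificate whose rate satisfies*
$$R(r)=A_\alpha(q_r^\alpha)\quad\text{on }K_1,\qquad R(r)\ge Lr^2\quad\text{on }[0,1]\setminus K_1.$$

We first construct a certificate for $\alpha=0$ that has strict slack away from the densities $q_r^0$ and their rotations. We then correct it so that tightness survives at positive $\alpha$.

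### 1. Reference Densities

Every smooth positive density with $|m(q)|=r$ satisfies
$$I(q)\ge\frac{r^2}{1-r^2}.\tag{B2}$$
Indeed, after a rotation, $r=-\mathbb E_q[(q'/q)\sin\theta]$ and $\mathbb E_q\sin^2\theta\le1-r^2$.

For $\beta>0$, let $\varphi>0$ be the normalized ground state of $-4\partial_\theta^2-\beta\cos\theta$, with energy $e(\beta)$. These even Mathieu functions are the familiar minimum-uncertainty states for an angle [14].

The moment $r=m(\varphi^2)=-e'(\beta)$ has positive derivative by second-order perturbation theory. It tends to 0 as $\beta\to0$. It tends to 1 as $\beta\to\infty$, because $-\beta r\le e(\beta)=-\beta+o(\beta)$.

We may therefore write $q_r^0:=\varphi^2$ and $a_0(r):=I(q_r^0)^{1/2}$. The score $s=(\log q_r^0)'$ satisfies
$$-2s'-s^2=a_0(r)^2+\beta(\cos\theta-r).\tag{B3}$$

For $\alpha$ near 0, consider the system
$$-4\varphi''-\frac{\alpha I}{\kappa(\kappa+\alpha)}\varphi^{-3}=(e+\beta\cos\theta)\varphi,\qquad \int\varphi^2=1,\qquad \int\varphi^2\cos\theta=r,\tag{B4}$$
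where $I$ and $\kappa$ are evaluated at $\varphi^2$. The unknowns are an even function $\varphi\in H^2$ and two numbers $e,\beta$.

At $\alpha=0$, the linearization is Fredholm of index zero. An element of its kernel satisfies
$$(-4\partial_\theta^2-\beta\cos\theta-e)\dot\varphi=(\dot e+\dot\beta\cos\theta)\varphi,\qquad \dot\varphi\perp\varphi,\quad \dot\varphi\perp\varphi\cos\theta.$$
Pairing with $\dot\varphi$ and using the simplicity of the ground state gives $\dot\varphi=0$. Then $\dot e=\dot\beta=0$.

The implicit function theorem and elliptic regularity now give even positive densities $q_r^\alpha=\varphi^2$, smooth jointly in $(\alpha,r,\theta)$, for $r\in K_3$ and small $|\alpha|$. Equation (B4) says that $q_r^\alpha$ is a critical point of $A_\alpha$ under all smooth variations preserving mass and $m$. Put $a_\alpha(r):=A_\alpha(q_r^\alpha)$.

For $m=re^{i\phi}$ with $r\in K_3$, write $q_m:=q_r^\alpha(\cdot-\phi)$. From now on, $s$, $I$, and $\kappa$ without arguments refer to $q_m$. Each $q\in\mathcal X$ with $m(q)=m$ has the decomposition
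$$q=q_m+\delta,\qquad \delta\in\mathcal N:=\{\delta\in H^{-1}:\langle\delta,1\rangle=0,\ \langle\delta,e^{i\theta}\rangle=0\}.$$
The pair $(m,\delta)$ is a smooth coordinate system on this part of $\mathcal X$. We use the norm $\|\delta\|^2:=\langle\delta,G\delta\rangle$, where $G:=(1-\partial_\theta^2)^{-1}$.

### 2. Leading Term

Let $g\in H^2$ solve the Stein equation [15]
$$g'+sg=G\delta-\mathbb E_{q_m}G\delta,\qquad \mathbb E_{q_m}g=0.$$
A unique periodic solution exists, since the left side is $(q_mg)'/q_m$. It is a bounded linear function of $\delta$ and is smooth in $(\alpha,m)$.

Set $\zeta:=-s+\epsilon g$. At $\alpha=0$, Eq. (B3) gives
$$2\mathbb E_q\zeta'-\mathbb E_q\zeta^2=a_0^2+2\epsilon\|\delta\|^2-\epsilon^2\mathbb E_qg^2\ge a_0^2+\epsilon\|\delta\|^2.$$
Here we fix $\epsilon>0$ small enough that the last inequality holds on a bounded neighborhood of $\mathcal P$. This is possible because $|\mathbb E_qg^2|\le C\|\delta\|^2$ there.

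Whenever $\mathbb E_q\zeta^2\ge0$, the arithmetic–geometric mean inequality now gives
$$\mathbb E_q\zeta'\ge\tfrac12a_0^2,\qquad \frac{\operatorname{Var}_q\zeta}{(\mathbb E_q\zeta')^2}\le\frac1{a_0^2+\epsilon\|\delta\|^2}\qquad(\alpha=0).\tag{B5}$$
This applies to $q\in\mathcal P$. It also applies to signed $q$ with $\|\delta\|$ small.

Choose two smooth functions of $r$:

- $\eta\in[2/3,1]$, equal to 1 on $K_1$ and to $2/3$ outside $K_2$;
- $\rho\in[0,1]$, equal to 1 near $K_2$ and supported in $\operatorname{int}K_3$.

Put $a:=\eta a_\alpha$ and
$$X_q:=\rho\,a\,\frac{\zeta-\mathbb E_q\zeta}{\mathbb E_q\zeta'}+(1-\rho)L\operatorname{Im}(\bar me^{i\theta}).$$
Terms multiplied by $\rho$ are extended by zero. By compactness, $X$ is a smooth $H^2$-valued map of $(\alpha,q)$ near $\{0\}\times\mathcal P$. It satisfies
$$\mathbb E_qX_q=0,\qquad \mathbb E_qX_q'=R(r):=\rho a+(1-\rho)Lr^2.$$

On $K_1$, we have $R=a_\alpha$. On $K_3\setminus K_1$, Eqs. (B1) and (B2) give $a_0\ge2Lr^2$. Hence $R\ge Lr^2$ outside $K_1$ for small $\alpha$, as required.

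Differentiating $\mathbb E_qX_q=0$ gives
$$\mathbb E_qDX_q[\dot q]=-\langle\dot q,X_q\rangle.\tag{B6}$$
For $\alpha=0$ and $q\in\mathcal P$, Eqs. (B1) and (B5) and the triangle inequality in $L^2(q)$ give
$$\mathbb E_qX_q^2\le\begin{cases}\dfrac{\eta^2a_0^2}{a_0^2+\epsilon\|\delta\|^2},&r\in K_2,\\[2mm]4/9,&r\notin K_2.\end{cases}\tag{B7}$$
The first bound also holds for signed $q$ with small $\|\delta\|$.

### 3. Two Corrections

At positive $\alpha$, the variance term in $\mathcal B$ must also be accounted for. We make two corrections that leave the rate unchanged.

**First correction.** Let $w_m$ be the periodic function, odd about $\phi$, with
$$w_m'=a\Big(1+\frac{1-1/q_m}\kappa\Big).$$
The right side integrates to zero. Moreover,
$$\mathbb E_{q_m}w_m'=a,\qquad \operatorname{Var}_{q_m}w_m'=a^2/\kappa.\tag{B8}$$
For $r\in K_2$, we have $X_{q_m}=-as/I$. We wish to replace this function by $w_m$.

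Define
$$f_m:=w_m+as/I,\qquad \Gamma(q):=\rho(r)\langle q,f_m\rangle,\qquad m=m(q).$$
The function $f_m$ is odd about $\phi$, and $\mathbb E_{q_m}f_m'=0$. The derivative of $\Gamma$ is represented by the smooth function
$$\Gamma_q^\sharp=\rho f_m+\langle q,\partial_{m_1}(\rho f_m)\rangle\cos\theta+\langle q,\partial_{m_2}(\rho f_m)\rangle\sin\theta,$$
where $m=m_1+im_2$. Set
$$U_q:=\Gamma_q^\sharp-\mathbb E_q\Gamma_q^\sharp+\Gamma(q).$$

Differentiating $\mathbb E_qU_q=\Gamma(q)$ shows that $\mathbb E_qDU_q[\dot q]=0$. Since $\Gamma$ is invariant under rotations, $\mathbb E_qU_q'=-D\Gamma_q[q']=0$ for smooth $q$. By continuity, $\mathbb E_qU'_q=0$ on all of $\mathcal P$.

Now take $q=q_m$ with $r\in K_2$. Parity gives $\Gamma(q_m)=0$ and $\langle q_m,\partial_rf_m\rangle=0$. Also, $\langle q_m,\partial_\phi f_m\rangle=-\mathbb E_{q_m}f_m'=0$. Thus $U_{q_m}=f_m$.

The map $W^{(1)}:=X+U$ therefore has rate $R$, satisfies Eq. (B6) with $DW^{(1)}$ in place of $DX$, and obeys
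$$W^{(1)}_{q_m}=w_m\qquad(r\in K_2).\tag{B9}$$

**Second correction.** Define the linear functional
$$\ell_m[\dot q]:=\alpha\left\{\frac{\eta^2}{\kappa+\alpha}\langle\dot q,s\rangle-\operatorname{Cov}_{q_m}\big(w_m',DW^{(1)}_{q_m}[\dot q]\big)\right\}$$
and put
$$W_q:=W_q^{(1)}+\frac\rho a\,\ell_m[\delta].$$
The added term is constant in $\theta$, so the rate is still $R$. It vanishes when $\alpha=0$ or $\delta=0$. The whole construction is smooth in $(\alpha,q)$ and commutes with rotations.

Let $r\in K_2$. By Eq. (B9), $DW^{(1)}_{q_m}$ maps $q_m'$ to $w_m'$ and $\partial_rq_m$ to $\partial_rw_m$. Equation (B8) and the identity
$$a^2=\eta^2I\kappa/(\kappa+\alpha)$$
give $\ell_m[q_m']=0$. Parity gives $\ell_m[\partial_rq_m]=0$. Hence $\ell_m$ vanishes on the tangent space of the family $\{q_m\}$, and
$$DW_{q_m}[\dot q]=DW^{(1)}_{q_m}[\dot q]+\ell_m[\dot q]/a.$$

Take $\gamma=\alpha$, and write $\mathcal B_q(\cdot,\cdot)$ for the associated symmetric bilinear form. Using Eq. (B6), we obtain
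$$\begin{aligned}\mathcal B_{q_m}(q_m',\dot q)&=\frac{a^2}I\langle\dot q,s\rangle+\ell_m[\dot q]+\alpha\operatorname{Cov}_{q_m}\big(w_m',DW^{(1)}_{q_m}[\dot q]\big)\\&=\eta^2\langle\dot q,s\rangle.\end{aligned}\tag{B10}$$

### 4. Verification

It remains to prove the inequality in Eq. (A1). We express its best constant as an eigenvalue on a fixed space.

Let $Y:=H^1/\mathbb R$, whose dual consists of the zero-mass elements of $H^{-1}$. Let $B_q:Y^*\to Y$ represent $\mathcal B_q$, and define
$$N_qf:=B_q\big[(f-\mathbb E_qf)q\big],\qquad f\in Y.$$
This bounded operator depends smoothly on $(\alpha,q)$.

For $q\in\mathcal P$, let $\iota:Y\to L^2(q)$ be the map $f\mapsto f-\mathbb E_qf$, with values in the mean-zero subspace. Then $N_q=B_q\iota^*\iota$ has the same nonzero spectrum as $\iota B_q\iota^*$. For $\alpha\ge0$, the latter is nonnegative and self-adjoint, with quadratic form $h\mapsto\mathcal B_q(hq)$. Thus the best constant in Eq. (A1) is the spectral radius of $N_q$.

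At $\alpha=0$, Eq. (B6) shows that $N_q$ has rank at most one, with eigenvalue $\mathbb E_qX_q^2$. For $r\in K_2$ and $\delta=0$, this eigenvalue is $\eta^2\ge4/9$.

An isolated simple eigenvalue persists under small perturbations and depends smoothly on the operator [16]. Consequently, for $r\in K_2$ and small $|\alpha|$ and $\|\delta\|$, the operator $N_q$ has exactly one spectral point outside the disk of radius $1/4$. It is a real simple eigenvalue $\Lambda(\alpha,m,\delta)$, smooth in all variables. We establish three properties for small $\alpha\ge0$.

**Value.** Equation (B10) says that $N_{q_m}s=\eta^2s$. Hence
$$\Lambda(\alpha,m,0)=\eta^2.$$

**First derivative.** Let $q=q_m+t\delta$ with $\delta\in\mathcal N$ smooth and $t$ small, so that $q$ is a positive density. Since $W$ commutes with rotations, $DW_q[q']=W_q'$. Furthermore,
$$\mathbb E_qW_q'=a,\qquad \operatorname{Cov}_q(W_q',1/q)=-a,\qquad \operatorname{Var}_q(1/q)=\kappa(q).$$
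The Cauchy–Schwarz inequality gives $\operatorname{Var}_qW_q'\ge a^2/\kappa(q)$. Testing with $h=q'/q$ therefore yields
$$\Lambda(\alpha,m,t\delta)\ge\frac{a^2(1+\alpha/\kappa(q))}{I(q)}=\frac{a^2}{A_\alpha(q)^2}.$$
Equality holds at $t=0$. The right side has zero derivative there, because $q_m$ is a constrained critical point of $A_\alpha$. The left side must have the same derivative. Smooth elements are dense in $\mathcal N$, so
$$D_\delta\Lambda(\alpha,m,0)=0.$$

**Second derivative.** By Eq. (B7), there is $c_1>0$ such that
$$D_\delta^2\Lambda(0,m,0)[\delta,\delta]\le-c_1\|\delta\|^2\qquad(r\in K_2).$$
By continuity and compactness of the annulus $\{|m|\in K_2\}$, this Hessian remains negative for $0\le\alpha\le\alpha_1$ and $\|\delta\|\le\delta_1$, for some $\alpha_1,\delta_1>0$.

Taylor's formula now gives $\Lambda\le\eta^2\le1$ throughout this region.

For all remaining $q\in\mathcal P$ and small $\alpha$, either $r\notin K_2$, or $q$ is at distance at least $\delta_1/2$ from the reference density for $\alpha=0$. By Eqs. (B6) and (B7), the best constant at $\alpha=0$ is then at most $1-c_2$, for a fixed $c_2>0$.

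As $\alpha\to0$, the forms $\mathcal B_q$ converge in norm, uniformly on the compact set $\mathcal P$. Since $\|hq\|_{H^{-1}}\le C(\mathbb E_qh^2)^{1/2}$, the best constant remains below 1 for small $\alpha$. This proves Eq. (A1) and Lemma 6. ∎

### 5. Proofs of Theorems 1 and 2

Use the certificate of Lemma 6, and let $\mu\ge\mu_0$. Then
$$j_\mu(0)=1,\qquad j_\mu(r)\ge1\quad(r\notin K_1),\qquad j_\mu(r)=1-r^2+\mu a_\alpha(r)\quad(r\in K_1).$$
By Eq. (A7), every strategy in every dimension satisfies $J\ge J_0\min j_\mu$. This includes all oscillators (5). By Eq. (6), equality is attained by $q=1$ or by $q=q_r^\alpha$ for some $r\in K_1$. This proves Theorem 1.

For Theorem 2, let $r_c$ maximize $r^2/a_\alpha(r)$ on $K_1$, and call the maximum $\tilde\mu$. For $\mu\ge\mu_0$, we have $\min j_\mu<1$ exactly when $\mu<\tilde\mu$. Proposition 3(i) gives $\tilde\mu>0.42$, and Eq. (7) then identifies $\tilde\mu$ with $\mu_c$.

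Since $a_\alpha/a_0\to1$ uniformly on $K_1$, Eq. (B2) gives, for small $\alpha$,
$$r_c\sqrt{1-r_c^2}\ge\frac{r_c^2}{a_0(r_c)}\ge0.4.$$
Hence $r_c^2\ge1/5$. Moreover, $R(r)\ge r^2/\mu_c$ on all of $[0,1]$, with equality at $r_c$. Thus
$$j_\mu(r)\ge1-r^2\Big(1-\frac\mu{\mu_c}\Big),\qquad\text{with equality at }r=0\text{ and }r=r_c.\tag{B11}$$
This proves part (i).

Equation (B11) also shows that 0 is the only minimizer of $j_\mu$ for $\mu>\mu_c$, and that every minimizer is at least $r_c$ for $\mu<\mu_c$.

The function $\mu\mapsto\min j_\mu$ is concave, so it is differentiable outside a countable set. At a point of differentiability, all minimizers have the same value of $R(r)$, and therefore the same value of $r$. Call this value $r_*$.

For an optimal strategy, Eq. (A7) and the continuity of $j_\mu$ imply
$$\mathbb E_\lambda(|m_z|-r_*)^2\to0,\qquad \mathbb E_\lambda|\hat x(0,z)-m_z|^2\to0.$$
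Finally, the average of a nonnegative function over $[0,T]$ is at most $e$ times its exponential average with $\lambda=1/T$. This proves part (ii). ∎

## Appendix C: Details of Gaussian Observation

### 1. Lower Bounds

In both classes, $(\theta,z)$ has a smooth positive stationary density $p$, which is approached in total variation. For periodic strategies, we take $z$ modulo its periods. For linear strategies, $p(z|\theta)$ is Gaussian. The stationary cost is a lower bound on $J$, and all integrations by parts below are justified.

Put
$$s:=\partial_\theta\log p,\qquad \mathcal I:=\mathbb Es^2,\qquad \nu:=b-\tfrac F2\nabla\log p.$$
Stationarity gives $\mathbb E[\Omega\partial_\theta f+\nu\cdot\nabla f]=0$. The choices $f=\log p$ and $f=s$ yield, respectively,
$$\|\nu\|\le\|b\|,\qquad \Omega\mathcal I=\mathbb E[\nu\cdot\nabla s].$$

Dividing the Fokker–Planck equation by $p$ and differentiating in $\theta$ gives
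$$\Omega\partial_\theta s+\nu\cdot\nabla s+p^{-1}\nabla\cdot(p\,\partial_\theta\nu)=0.$$
Multiply by $sp$ and integrate. The first two terms cancel by stationarity with $f=s^2/2$. Thus
$$\tfrac F2\|\nabla s\|^2=\mathbb E[\partial_\theta b\cdot\nabla s].$$
Combining these relations, we obtain
$$F\Omega\,\mathcal I\le2\|b\|\,\|\partial_\theta b\|.\tag{C1}$$

The observation has Fisher information $1/E$ about $\theta$. The Cramér–Rao inequality therefore gives
$$\mathbb E|v|^2\ge\|b\|^2+nE\|\partial_\theta b\|^2$$
with $n=1$. For linear strategies, this holds with $n=2$, because
$$\mathbb E|v-b|^2=E\operatorname{tr}B^\top B,\qquad \|\partial_\theta b\|^2=\tfrac12\operatorname{tr}B^\top B.$$
Equation (C1) now gives the cost–precision relation
$$\mathbb E|v|^2\ge\sqrt{nE}\,F\Omega\,\mathcal I.\tag{C2}$$

The posterior given $(y,z)$ has mean Fisher information $\mathcal I+1/E$. Equation (B2) and Jensen's inequality give a circular version of the van Trees inequality [17]:
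$$\mathbb E|x-\hat x|^2\ge\frac1{1+1/E+\mathcal I}.$$
Minimizing the sum of the two costs over $\mathcal I$, we find
$$\frac JQ\ge2(nE)^{1/4}\sqrt\varepsilon-\sqrt{nE}\,(1+1/E)\,\varepsilon.$$
This bound is uniform in $d$.

### 2. Matching Strategies

For the periodic class, take
$$v=\frac\Omega k+\frac{Fk\beta}2\operatorname{Im}(ye^{-ikz}),\qquad \hat x=e^{ikz}.$$
The lag $\psi=\theta-kz$ has stationary density proportional to $e^{\beta\cos\psi}$. As $\beta\to\infty$, the estimation error is $(1+o(1))/\beta$, and
$$\mathbb Ev^2=\frac{\Omega^2}{k^2}+\frac{F^2k^2\beta^2}4\big(E+\mathbb E\sin^2\psi\big).$$
Optimizing $k$ gives $\mathbb Ev^2=(1+o(1))F\Omega\beta\sqrt E$. The choice $\beta=(\varepsilon\sqrt E)^{-1/2}$ attains the lower bound with $n=1$ to leading order.

For the linear class, take $z\in\mathbb C$ and
$$v=(i\Omega-g)z+g\varrho\,y,\qquad g=\frac\Omega{\sqrt{2E}},\qquad \hat x=\frac z{|z|}.$$
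In the stationary state, $z$ equals $\varrho x$ plus an independent Gaussian vector with variance $F/(2g)$ per component. Hence
$$\mathbb E|v|^2=2\Omega^2\varrho^2+\frac{(\Omega^2+g^2)F}g.$$
As $F/(g\varrho^2)\to0$, the estimation error is $(1+o(1))F/(2g\varrho^2)$. Optimizing $\varrho$ makes this ratio of order $\sqrt\varepsilon$ and gives
$$J=(2+o(1))\,Q(2E)^{1/4}\sqrt\varepsilon.$$
This proves Theorem 4. ∎
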